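# A Self-Adaptive Strongly Convergent Extragradient Method for Lipschitz Pseudomonotone Variational Inequalities: Entropy-Type Kernels and $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khunpanuk, Panyanak and Pakkaranang proved strong convergence of two self-adaptive subgradient extragradient methods in Hilbert spaces. We extend their theorems to Banach spaces equipped with a suitable strongly convex kernel. The space need not be reflexive, and the derivative of the kernel may blow up at the solutions. The operator is assumed to be Lipschitz continuous and pseudomonotone, with a closedness property that follows from either weak sequential continuity or monotonicity. The kernel must be finite at some solution, and the subproblems must be solvable. We verify the requirements on the kernel and the subproblems in Hilbert spaces, in finite dimensions, and for the entropy on probability densities. In the last case, the method converges in $L^1$ to the maximum-entropy solution. It works on homothetic copies of the feasible set, and a planar example shows that it can diverge without this modification. A second example shows that, in $\ell^1$, the mere existence of a solution is insufficient for every deterministic method.

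## 1. Introduction

This paper concerns norm convergence of extragradient iterations outside Hilbert spaces. Let $X$ be a real Banach space. Let $h:X\to(-\infty,+\infty]$, called the *kernel*, be proper, lower semicontinuous and 1-strongly convex:

$$h(sx+(1-s)y)\le sh(x)+(1-s)h(y)-\tfrac12s(1-s)\|x-y\|^2,\qquad 0<s<1.$$

Write $K=\operatorname{dom}h$ and $E=\overline K$. Given a nonempty closed convex set $C\subset E$ and an operator $F:E\to X^*$, we consider the problem

$$\text{find }x\in C\text{ such that }\langle F(x),z-x\rangle\ge0\quad\forall z\in C.\tag{VIP}$$

Its solution set is denoted by $\Omega$. We use the following assumptions.

**Condition 1.** $\Omega\cap K\neq\emptyset$.

**Condition 2.** $F$ is pseudomonotone on $C$: for $x,y\in C$,
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0.$$

**Condition 3.** $F$ is $L$-Lipschitz continuous on $E$.

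**Condition 4.** If $x_k\in C$, $x_k\rightharpoonup x$ and $\limsup_k\langle F(x_k),x_k-z\rangle\le0$ for every $z\in C$, then $x\in\Omega$.

Under Conditions 2 and 3, Condition 4 follows from the usual weak sequential continuity of $F$, and also from monotonicity (Lemma 5).

In a Hilbert space, Censor, Gibali and Reich [3] replaced the second projection in Korpelevich's method [2] by a projection onto a half-space $T_n\supset C$. Khunpanuk, Panyanak and Pakkaranang [1] combined this with viscosity approximation [4] and a nonmonotone step rule of the type used in [5]. Their two algorithms have the form

$$\begin{cases}p_n=P_C(u_n-\delta_nF(u_n)),\\ q_n=P_{T_n}(u_n-\delta_nF(p_n)),\\ u_{n+1}=\psi_ng(u_n)+\beta_nq_n+(1-\beta_n-\psi_n)u_n,\end{cases}\tag{1}$$

where $g$ is a contraction. The Mann-type method has $g=0$, and the viscosity-type method has $\beta_n=1-\psi_n$. Both converge strongly without knowledge of $L$ [1, Theorems 8 and 9].

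Later work has weakened the Lipschitz assumption and improved the step rules, still in Hilbert or Euclidean spaces [6–8]. Strongly convergent methods are also known in 2-uniformly convex, uniformly smooth spaces [9] and, with Bregman distances, in reflexive spaces [10, 11]. These results use kernels that are finite and differentiable on the whole space. They therefore exclude the entropy, even on a finite simplex.

For kernels that are singular at the boundary, the results known to us are of a different kind. Mirror-prox [12] gives bounds for averaged iterates under monotonicity. The interior proximal methods in [13, 14] use paramonotonicity or a related cutting-plane property. The last-iterate results for multiplicative updates in [15, 16] concern games with a unique equilibrium or with entropy regularization. The underlying difficulty is that, near the boundary, a short step does not indicate an approximate solution; compare [17].

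This leads to the following question:

*Can the strong convergence of (1), with the same step rule, be retained for boundary-singular kernels and without reflexivity?*

Theorem 10 gives an affirmative answer under Conditions 1–4 and a regularity condition on the kernel (Condition 5), provided the subproblems have solutions. It contains both theorems of [1]. Condition 5 and solvability hold for the entropy on the probability densities in $L^1$. They also hold for every finite-dimensional strongly convex kernel that is differentiable on the interior of its domain, when $C$ meets that interior.

The proof has two main ingredients. First, we shrink the feasible set towards a fixed point and transport the operator by the same homothety. This preserves pseudomonotonicity, and the total error is finite however slowly the shrinking is removed. Second, we test approximate optimality over growing windows of iterations instead of at single iterations. Keeping multiplicative weights away from zero is an established idea in online learning [18]. Nonsmooth uniformly convex penalties on Banach spaces are used for inverse problems in [19].

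Section 2 collects preliminary facts. Section 3 presents the method and its convergence analysis. Section 4 shows that the shrinking cannot be omitted and that Condition 1 cannot be weakened to $\Omega\ne\emptyset$.

## 2. Preliminaries

Fix $b\in C\cap K$ and put $E(\eta)=(1-\eta)E+\eta b$. These closed convex sets increase as $\eta$ decreases. With $h'$ denoting the one-sided directional derivative, the Bregman distance is

$$D(z,w)=h(z)-h(w)-h'(w;z-w),\qquad z,w\in K.$$

Strong convexity gives

$$D(z,w)\ge\tfrac12\|z-w\|^2.\tag{2}$$

**Condition 5.** For $J=(0,\frac12]$ or $J=[0,\frac12]$ and some nonincreasing function $\Lambda:J\to[1,\infty)$, the following hold.

(i) If $\eta\in J$ and $w\in E(\eta)\cap K$, then $z\mapsto h'(w;z-w)$ is real-valued and affine on $K$.

(ii) For every $r\in\mathbb R$ there is $M_r$ such that $D(b,w)\le M_r\Lambda(\eta)$ whenever $\eta\in J$, $w\in E(\eta)$ and $h(w)\le r$.

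(iii) The set $C_0=\{z\in C\cap K: b+s(b-z)\in K\text{ for some }s>0\}$ is dense in $C$.

The set $K$ may have empty interior. When $J=(0,\frac12]$, no differentiability is required at points outside the shrunken sets.

**Lemma 1** (compare [20]). *Let $f$ be proper, lower semicontinuous and 1-strongly convex on $X$.*

*(i) On each closed convex set $T$ meeting $\operatorname{dom}f$, the function $f$ has a unique minimizer $w$, and $f(z)\ge f(w)+\frac12\|z-w\|^2$ for $z\in T$.*

*(ii) The sublevel sets of $f$ are weakly sequentially compact.*

*Proof.* Fix $y\in\operatorname{dom}f$. The function $f$ has a continuous affine minorant, and
$$f(x)\ge2f\big(\tfrac{x+y}2\big)-f(y)+\tfrac14\|x-y\|^2.$$
Hence $f$ is bounded below and has bounded sublevel sets. By strong convexity, minimizing sequences in $T$ are Cauchy, so a minimizer $w$ exists. Applying strong convexity on $[w,z]$ and letting the weight of $z$ tend to zero proves (i).

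For (ii), take a decreasing sequence of nonempty closed convex subsets of a sublevel set, and let $w_n$ be the corresponding minimizers. The values $f(w_n)$ are nondecreasing and bounded, and $\frac12\|w_m-w_n\|^2\le f(w_m)-f(w_n)$ for $m\ge n$. Thus $w_n$ converges to a point of the intersection. By Šmulian's theorem, a closed convex set with this intersection property is weakly compact. The Eberlein–Šmulian theorem then gives sequential compactness [21, Section V.6]. □

**Lemma 2** (compare [22]). *Assume Condition 5(i). Let $f-h$ be affine on $K$, let $T\subset E(\eta)$ be convex with $\eta\in J$, and let $w$ minimize $f$ on $T\cap K$. Then $f(z)\ge f(w)+D(z,w)$ for $z\in T\cap K$.*

*Proof.* We have $f(z)-f(w)-D(z,w)=f'(w;z-w)\ge0$. □

**Lemma 3** (see [23]). *Let $c_n,\sigma_n\ge0$ and $d_n\in[0,1]$ satisfy $c_{n+1}\le(1-d_n)c_n+\sigma_n$ for all large $n$. If $\sum d_n=\infty$ and $\sum\sigma_n<\infty$, then $c_n\to0$.*

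**Lemma 4** (Minty's lemma; compare [24]). *Under Conditions 2 and 3, a point $x\in C$ belongs to $\Omega$ if and only if $\langle F(y),y-x\rangle\ge0$ for all $y\in C$. In particular, $\Omega$ is closed and convex.*

*Proof.* Necessity is Condition 2. For sufficiency, take $y=x+s(z-x)$ with $z\in C$, divide by $s$, and let $s\downarrow0$. □

**Lemma 5.** *Assume Conditions 2 and 3. Then Condition 4 holds if $F$ is monotone on $C$, or if $F$ is sequentially continuous on $C$ from the weak topology to the weak-star topology. In particular, it holds in finite dimensions.*

*Proof.* Let $x_k\rightharpoonup x$ be as in Condition 4. If $F$ is monotone, then $\langle F(z),x_k-z\rangle\le\langle F(x_k),x_k-z\rangle$ for $z\in C$, and Lemma 4 gives $x\in\Omega$.

In the second case, suppose $x\notin\Omega$. By Lemma 4, there is $y\in C$ with $\langle F(y),x-y\rangle>0$. Fix $z\in C$ and put $y_s=y+s(z-y)$. For each small $s\ge0$, we have $\langle F(y_s),x_k-y_s\rangle>0$ for large $k$, and hence $\langle F(x_k),x_k-y_s\rangle\ge0$. The hypothesis on $x_k$ now gives $\langle F(x_k),x_k-y_s\rangle\to0$.

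Subtracting the relations for $s=0$ and for one $s>0$ yields $\langle F(x_k),z-y\rangle\to0$. Thus $\langle F(x),z-y\rangle=0$ for all $z\in C$. The functional $F(x)$ is therefore constant on $C$, so $x\in\Omega$, a contradiction. □

## 3. Main Results

Throughout this section, Conditions 1–5 hold, and $g:E\to X^*$ is Lipschitz continuous with constant $\xi<1$. By Lemma 1(i), the map $y\mapsto\operatorname{argmin}_\Omega(h-\langle y,\cdot\rangle)$ is well defined and 1-Lipschitz on $X^*$. The contraction principle therefore gives a unique $q^*\in\Omega\cap K$ such that

$$q^*=\operatorname*{argmin}_{x\in\Omega}H(x),\qquad H(x):=h(x)-\langle g(q^*),x\rangle.\tag{3}$$

For $g=0$, this is the solution at which $h$ is smallest.

**Algorithm 1: Self-adaptive extragradient method on homothetic sets.**

**Step 0.** Choose $\delta_1>0$, $\mu\in(0,1)$ and a summable sequence $\varphi_n\ge0$. Choose $\psi_n\in(0,1)$, numbers $\beta_n\in[\underline\beta,1-\psi_n]$ with $\underline\beta>0$, and a nonincreasing sequence $\eta_n\in J$, such that

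$$\sum_n\psi_n=\infty,\qquad \eta_n\to0,\qquad\psi_n\Lambda(\eta_n)^2\to0.\tag{4}$$

Put $\alpha_n=1-\beta_n-\psi_n$, $t_n=1-\eta_n$, and
$$S_nx=t_nx+\eta_nb,\qquad C_n=S_nC,\qquad E_n=S_nE,\qquad F_n=F\circ S_n^{-1}.$$
Take $u_1\in E_1\cap K$.

**Step 1.** Compute
$$p_n=\operatorname*{argmin}_{x\in C_n\cap K}\{\delta_n\langle F_n(u_n),x\rangle+D(x,u_n)\}.$$

**Step 2.** Choose a closed convex set $T_n$ with $C_n\subset T_n\subset E_n$ such that $p_n$ also minimizes the preceding function on $T_n\cap K$. The choice $T_n=C_n$ is always allowed. Compute
$$q_n=\operatorname*{argmin}_{x\in T_n\cap K}\{\delta_n\langle F_n(p_n),x\rangle+D(x,u_n)\}.$$

**Step 3.** With $H_n(x)=h(x)-\langle g(u_n),x\rangle$, compute
$$u_{n+1}=\operatorname*{argmin}_{x\in E_n\cap K}\{\psi_nH_n(x)+\beta_nD(x,q_n)+\alpha_nD(x,u_n)\}.$$

**Step 4.** Put $I_n=\langle F_n(u_n)-F_n(p_n),q_n-p_n\rangle$ and
$$\delta_{n+1}=\begin{cases}\min\Big\{\delta_n+\varphi_n,\ \dfrac{\mu(\|u_n-p_n\|^2+\|q_n-p_n\|^2)}{2I_n}\Big\},&I_n>0,\\[2mm] \delta_n+\varphi_n,&I_n\le0.\end{cases}$$
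Increase $n$ by one and return to Step 1.

Every sequence with $\psi_n\to0$ and $\sum\psi_n=\infty$ satisfies (4) if $\eta_n$ decreases slowly enough. In Lemmas 6–9 we assume that the minima are attained; this is verified in each of Corollaries 11–13. We write

$$x_n=S_n^{-1}p_n\in C,\qquad \rho_n=\|u_n-p_n\|+\|p_n-q_n\|+\|q_n-u_{n+1}\|.$$

**Lemma 6** (compare [1, Lemma 5]). *The sequence $\delta_n$ converges, and $\delta_n\ge\min\{\delta_1,\mu/(2L)\}$.*

*Proof.* The operator $F_n$ is $2L$-Lipschitz on $E_n$, so the quotient in Step 4 is at least $\mu/(2L)$. This gives the lower bound. The sequence $\delta_n+\sum_{k\ge n}\varphi_k$ is nonincreasing, which gives convergence. □

**Lemma 7.** *For $z\in C\cap K$, put $z_n=S_nz$ and $a_n(z)=D(z_n,u_n)/t_n$. Let $c=\underline\beta(1-\mu)/12$. There is a summable sequence $\sigma_n(z)\ge0$ such that, for all large $n$,*

$$\begin{aligned}a_{n+1}(z)\le{}&(1-\psi_n)a_n(z)-\beta_n\delta_n\langle F(x_n),x_n-z\rangle-c\rho_n^2\\&+\frac{\psi_n}{t_n}\big(H_n(z_n)-H_n(u_{n+1})\big)+\sigma_n(z).\end{aligned}\tag{5}$$

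*Proof.* Apply Lemma 2 to Step 2 with test point $z_n$, and to Step 1 on $T_n$ with test point $q_n$. Adding the results gives

$$D(z_n,q_n)\le D(z_n,u_n)-\delta_n\langle F_n(p_n),p_n-z_n\rangle+\delta_nI_n-D(p_n,u_n)-D(q_n,p_n).$$

By Lemma 6, $\mu\delta_n/\delta_{n+1}\le(1+\mu)/2$ for large $n$. Also, $p_n-z_n=t_n(x_n-z)$. Hence Step 4 and (2) yield

$$\begin{aligned}D(z_n,q_n)\le{}& D(z_n,u_n)-t_n\delta_n\langle F(x_n),x_n-z\rangle\\&-\frac{1-\mu}4\big(\|u_n-p_n\|^2+\|p_n-q_n\|^2\big).\end{aligned}\tag{6}$$

The weights in Step 3 sum to one, so Lemma 2 applies there as well:

$$\begin{aligned}D(z_n,u_{n+1})\le{}&\beta_nD(z_n,q_n)+\alpha_nD(z_n,u_n)-\frac{\beta_n}2\|q_n-u_{n+1}\|^2\\&+\psi_n\big(H_n(z_n)-H_n(u_{n+1})\big).\end{aligned}\tag{7}$$

It remains to replace $z_n$ by $z_{n+1}$ on the left. Define

$$\sigma_n(z)=\frac{h(z_{n+1})-h(b)}{t_{n+1}}-\frac{h(z_n)-h(b)}{t_n}.$$

By convexity, these difference quotients are nondecreasing in $n$ and bounded above by $h(z)-h(b)$. Thus $\sigma_n(z)$ is nonnegative and summable.

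With $\lambda=t_n/t_{n+1}$, we have $z_n=\lambda z_{n+1}+(1-\lambda)b$. Since $h-D(\cdot,u_{n+1})$ is affine,

$$\lambda D(z_{n+1},u_{n+1})+(1-\lambda)D(b,u_{n+1})-D(z_n,u_{n+1})=t_n\sigma_n(z).$$

Therefore $a_{n+1}(z)\le D(z_n,u_{n+1})/t_n+\sigma_n(z)$. Combining this with (6), (7) and $t_n\le1$ proves (5). □

Fix $\kappa\in(\xi,1)$, and put $\gamma=1-\kappa$, $a_n=a_n(q^*)$, $\sigma_n=\sigma_n(q^*)$ and

$$\Gamma(x)=H(q^*)-H(x)+\frac\kappa2\|x-q^*\|^2.$$

Since $\kappa<1$, Lemma 1(i), applied to $H$ on $X$, shows that $\Gamma$ is bounded above. Let $\Gamma_+=\max\{\Gamma,0\}$.

**Lemma 8.** *There is $M>0$ such that, for all large $n$,*

$$a_{n+1}\le(1-\gamma\psi_n)a_n-c\rho_n^2+2\psi_n\big(\Gamma_+(u_{n+1})+M\eta_n\big)+\sigma_n.\tag{8}$$

*The sequences $a_n$, $u_n$, $p_n$ and $x_n$ are bounded.*

*Proof.* Take $z=q^*$ in (5). By Lemma 4, $\langle F(x_n),x_n-q^*\rangle\ge0$. Moreover,

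$$\begin{aligned}H_n(z_n)-H_n(u_{n+1})&=H(z_n)-H(u_{n+1})+\langle g(u_n)-g(q^*),u_{n+1}-z_n\rangle\\&\le H(z_n)-H(u_{n+1})+\frac\xi2\|u_n-q^*\|^2+\frac\xi2\|u_{n+1}-z_n\|^2.\end{aligned}$$

Here $\|z_n-q^*\|=\eta_n\|b-q^*\|$, and $H(z_n)\le H(q^*)+O(\eta_n)$ by convexity. Since $\xi<\kappa$, Young's inequality bounds the right side by

$$\Gamma(u_{n+1})+\frac\kappa2\|u_n-z_n\|^2+M\eta_n\le\Gamma(u_{n+1})+\kappa t_na_n+M\eta_n.$$

As $t_n\ge\frac12$, this proves (8).

Because $\Gamma_+$ is bounded, (8) gives $a_{n+1}\le\max\{a_n,M'\}+\sigma_n$ for some constant $M'$. Thus $a_n$ is bounded, and so is $u_n$ by (2). Inequality (8) then bounds $\rho_n$, and hence $p_n$ and $x_n$. □

In the Hilbert space proof, a small value of $\rho_n$ makes $u_n$ an approximate solution. This is no longer true here, so we measure motion over windows. Put

$$\Lambda_n=\Lambda(\eta_n),\qquad\vartheta_n=\sup_{k\ge n}\psi_k\Lambda_k^2,\qquad N_n=\lceil\Lambda_n\vartheta_n^{-1/4}\rceil.$$

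By (4),

$$N_n\text{ is nondecreasing},\qquad \Lambda_n/N_n\to0,\qquad\psi_nN_n^2\to0.\tag{9}$$

Define
$$W_n=\{n+1,\dots,n+N_n\},\qquad R_n=N_n\sum_{k\in W_n}\rho_k^2.$$

Since $N_k\ge N_n$ for $k\in W_n$, we have $\sum_{k\in W_n}\psi_k\le\sup_k\psi_kN_k$. This bound and summation of (8) give

$$\sup_n\sum_{k\in W_n}\psi_k<\infty,\qquad\sup_n\sum_{k\in W_n}\rho_k^2<\infty.\tag{10}$$

**Lemma 9.** *For every $\varepsilon>0$ there is $A>0$ such that $\Gamma_+(u_{n+1})\le\varepsilon+AR_n$ for all large $n$.*

*Proof.* Since $\Gamma_+$ is bounded, it suffices to exclude a subsequence along which

$$\Gamma(u_{n+1})\ge\varepsilon,\qquad R_n\to0.\tag{11}$$

Suppose such a subsequence exists. All limits below are taken along it. By (11) and Lemma 8, $h(u_{n+1})$ is bounded above. By Lemma 1(ii), we may assume that $u_{n+1}\rightharpoonup x$.

The Cauchy–Schwarz inequality gives $\sum_{k\in W_n}\rho_k\le\sqrt{R_n}$. Also, $\|x_k-p_k\|=\eta_k\|x_k-b\|\to0$. Hence

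$$\max_{k\in W_n}\|x_k-u_{n+1}\|\to0.\tag{12}$$

We show that $x\in\Omega$. Since $u_{n+1}\in E_n$, Condition 5(ii) gives $D(b,u_{n+1})=O(\Lambda_n)$. Let $z\in C_0$, and choose $s>0$ with $z'=b+s(b-z)\in K$. By Condition 5(i),

$$D(z',u_{n+1})+sD(z,u_{n+1})-(1+s)D(b,u_{n+1})=h(z')+sh(z)-(1+s)h(b).$$

Thus $D(z,u_{n+1})=O(\Lambda_n)$. Convexity of $D$ in its first argument now gives $a_{n+1}(z)=O(\Lambda_n)$.

The quantities $H_k(z_k)-H_k(u_{k+1})$ are bounded above, because the iterates are bounded, $h$ is bounded below, and $h(z_k)\le\max\{h(z),h(b)\}$. Summing (5) over $W_n$ and using (9) and (10), we obtain

$$\sum_{k\in W_n}\beta_k\delta_k\langle F(x_k),x_k-z\rangle\le O(\Lambda_n)=o(N_n).$$

The weights $\beta_k\delta_k$ are bounded away from zero, so
$$\limsup\ \min_{k\in W_n}\langle F(x_k),x_k-z\rangle\le0.$$
The function $y\mapsto\langle F(y),y-z\rangle$ is Lipschitz on bounded subsets of $C$. By (12),

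$$\limsup\,\langle F(x_{n+1}),x_{n+1}-z\rangle\le0.$$

Since $C_0$ is dense in $C$ and $F(x_{n+1})$ is bounded, this holds for every $z\in C$. We also have $x_{n+1}\rightharpoonup x$ by (12), so Condition 4 gives $x\in\Omega$.

Consequently $\kappa q^*+\gamma x\in\Omega$. By (3), weak lower semicontinuity and strong convexity,

$$\begin{aligned}H(q^*)&\le H(\kappa q^*+\gamma x)\le\liminf H(\kappa q^*+\gamma u_{n+1})\\&\le\liminf\big(H(q^*)-\gamma\Gamma(u_{n+1})\big)\le H(q^*)-\gamma\varepsilon.\end{aligned}$$

This is a contradiction. □

**Theorem 10.** *Let $X$ be a real Banach space, assume Conditions 1–5, and let $g:E\to X^*$ have Lipschitz constant less than one. If the minima in Algorithm 1 are attained, then*
$$D(S_nq^*,u_n)\to0,$$
*and $u_n$, $p_n$ and $q_n$ converge in norm to the solution $q^*$ defined by (3).*

*Proof.* Fix $\varepsilon>0$. By Lemmas 8 and 9, for all large $n$,

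$$a_{n+1}\le(1-\gamma\psi_n)a_n-c\rho_n^2+3\varepsilon\psi_n+2A\psi_nR_n+\sigma_n.\tag{13}$$

The term $R_n$ involves later iterations. We absorb it into their negative terms $-c\rho_k^2$. For $n\ge2$, define

$$\nu_n=\sum_{m:\,n\in W_m}\psi_mN_m,\qquad B_n=\sum_{m:\,n\in W_m}\psi_mN_m\sum_{k\in W_m,\ k\ge n}\rho_k^2.$$

Then

$$B_{n+1}=B_n-\nu_n\rho_n^2+\psi_nR_n.\tag{14}$$

Let $m_0=m_0(n)$ be the least $m$ with $n\in W_m$. Every window is finite, so $m_0\to\infty$. The sum defining $\nu_n$ has at most $n-m_0\le N_{m_0}$ terms, and $N_m\ge N_{m_0}$ in each of them. Hence

$$\nu_n\le\sup_{m\ge m_0}\psi_mN_m^2\to0.$$

By (10), also $B_n\to0$.

Put $V_n=a_n-2AB_n$, so that $V_n\le a_n$. For large $n$ we have $2A\nu_n\le c$, and (13) and (14) give

$$V_{n+1}\le V_n-\gamma\psi_na_n+3\varepsilon\psi_n+\sigma_n\le(1-\gamma\psi_n)V_n+3\varepsilon\psi_n+\sigma_n.$$

Lemma 3, applied to $\max\{V_n-3\varepsilon/\gamma,0\}$, shows that $\limsup V_n\le3\varepsilon/\gamma$. Since $B_n\to0$ and $\varepsilon$ is arbitrary, $a_n\to0$.

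Now (2) and $S_nq^*\to q^*$ give $u_n\to q^*$. Finally, (8) gives $\rho_n\to0$, so $p_n$ and $q_n$ have the same limit. □

We next verify Condition 5 and the solvability of the subproblems in three settings.

**Corollary 11.** *Let $X$ be a Hilbert space and $h=\frac12\|\cdot\|^2$, and assume Conditions 1–4. Let $g$ be a contraction, $\psi_n\to0$, $\sum\psi_n=\infty$ and $0<\underline\beta\le\beta_n\le1-\psi_n$. Then iteration (1), with the rule in Step 4, converges strongly to $q^*=P_\Omega g(q^*)$.*

*Proof.* Here $E=K=X$ and $D(z,w)=\frac12\|z-w\|^2$. Condition 5 holds with $J=[0,\frac12]$, $\Lambda=1$ and any $b\in C$. Take $\eta_n=0$ and
$$T_n=\{z:\langle u_n-\delta_nF(u_n)-p_n,z-p_n\rangle\le0\}.$$
Algorithm 1 is then exactly (1). □

With Lemma 5, this recovers Theorems 8 and 9 of [1]. As in the proofs there, Lipschitz continuity is used on the whole space, since $u_n$ may leave $C$.

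**Corollary 12.** *Let $X$ be finite-dimensional, let $h$ be differentiable on $\operatorname{int}K$, and let $b\in C\cap\operatorname{int}K$. Then Condition 5 holds with $J=(0,\frac12]$ and*
$$\Lambda(\eta)=1+\max\{D(b,w):w\in E(\eta),\ \|w-b\|\le1/\eta\}.$$
*Under Conditions 1–3, Algorithm 1 is well defined and converges to $q^*$.*

*Proof.* For $\eta>0$ we have $E(\eta)\subset\operatorname{int}K$, where $\nabla h$ is continuous. This gives Condition 5(i) and the finiteness of $\Lambda$. Lemma 1(i) gives the minimizers.

Each sublevel set of $h$ lies in a ball about $b$ of some radius $R\ge2$. On its intersection with $E(\eta)$, we have $D(b,w)\le\max\{\Lambda(\eta),\Lambda(1/R)\}$, which gives (ii). The points $b+t(z-b)$, with $z\in C$ and $0\le t<1$, belong to $C_0$, which gives (iii). Condition 4 follows from Lemma 5. □

**Corollary 13.** *Let $\pi$ be a probability measure and $X=L^1(\pi)$. Let $h(x)=\int x\log x\,d\pi$ on probability densities and $h=+\infty$ elsewhere. Let $C$ be a closed convex set of densities that contains $b=1$ and in which the bounded densities are dense.*

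*Then Condition 5 holds with $J=(0,\frac12]$ and $\Lambda(\eta)=1+\log(1/\eta)$. Under Conditions 1–4, Algorithm 1 with $u_1=1$ is well defined and converges to $q^*$ in $L^1$. For $g=0$, the limit is the maximum-entropy solution.*

*Proof.* Lower semicontinuity of $h$ follows from Fatou's lemma, and 1-strong convexity follows from Pinsker's inequality. The set $E$ consists of all densities, and $E(\eta)$ consists of those that are at least $\eta$.

Let $z,w\in K$ with $w\ge\eta$. The pointwise difference quotients defining $h'(w;z-w)$ decrease to $(z-w)(1+\log w)$. They lie between the integrable functions
$$z(1+\log\eta)-w(1+\log w)\qquad\text{and}\qquad z\log z-w\log w.$$
Therefore
$$h'(w;z-w)=\int(z-w)\log w\,d\pi,\qquad D(z,w)=\int z\log\frac zw\,d\pi.$$
This gives (i), and $D(1,w)\le\log(1/\eta)$ gives (ii). If $z$ is a bounded density, then so is $1+s(1-z)$ for small $s>0$. This gives (iii).

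We prove by induction that the minima are attained and that each $u_n$ lies in $L^r$ for some $r>1$ depending on $n$. For such $u_n$,

$$x\log\frac x{u_n}\ge\Big(1-\frac1r\Big)x\log x+\frac{x-u_n^r}{r}.$$

Thus the relative entropy with respect to $u_n$, which is lower semicontinuous, is finite exactly on $K$. Lemma 1(i) gives $p_n$ and $q_n$.

The objective in Step 3 is $\int x\log(x/f)\,d\pi$, where
$$f=q_n^{\beta_n}u_n^{\alpha_n}\exp(\psi_ng(u_n)).$$
By Hölder's inequality, $f\in L^{1/(1-\psi_n)}$. Choose $\lambda>0$ so that $w=\max\{\eta_n,\lambda f\}$ has integral one. Then $w\in E_n\cap K$, and for $x\in E_n\cap K$,

$$\int x\log\frac xf\,d\pi-\int w\log\frac wf\,d\pi=D(x,w)+\int(x-w)\log\frac w{\lambda f}\,d\pi.$$

The last logarithm is nonnegative, and it is positive only where $w=\eta_n\le x$. Hence $u_{n+1}=w\in L^{1/(1-\psi_n)}$. This completes the induction, and Theorem 10 applies. □

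*Remark 14.*

(i) In Corollary 13 one may take $\psi_n=\eta_n=1/(n+1)$. If $C$ consists of all densities, each of Steps 1–3 is a multiplicative update followed by truncation from below. For example,
$$p_n=\max\{\eta_n,\lambda u_n\exp(-\delta_nF_n(u_n))\},$$
where $\lambda$ normalizes the integral.

(ii) If $h$ is finite, Gâteaux differentiable and bounded on bounded sets, then its derivative is bounded on bounded sets. Condition 5 then holds with $J=[0,\frac12]$ and $\Lambda=1$, so no shrinking is needed.

(iii) As in [1], each iteration evaluates $F$ twice, and neither $L$ nor a line search is used.

## 4. Illustrations

The following examples are analytic. The first shows that the direct Bregman version of (1) can fail even with the standard weights $\psi_n=1/(n+1)$.

**Example 15 (divergence without shrinking).** Let $C=[0,1]^2\subset\mathbb R^2$ and
$$h(s,\lambda)=\chi(s)+\chi(\lambda),\qquad\chi(s)=s\log s+(1-s)\log(1-s),$$
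with $h=+\infty$ outside $C$. Put $\ell(y)=1/(1+e^{-y})$ and

$$\theta=\ell(-3),\quad d=\ell(-2.1)-\theta,\quad y_*=\log\frac d2,\quad\varepsilon=\frac{\ell(y_*-2)}5,\quad d'=\theta-\ell(-3-\varepsilon).$$

Then $y_*<-1$ and $0<\varepsilon<1/10$. For a number $\zeta\in(0,1)$ chosen below, let $\omega(s)=1$ for $s\le\ell(-3-\varepsilon)$ and $\omega(s)=\zeta$ for $s\ge\theta$, with affine interpolation in between. Define

$$F(s,\lambda)=\omega(s)\,(\lambda,\ \theta-s).$$

This is a monotone operator multiplied by a positive function, so it is pseudomonotone. It has a Lipschitz constant $L$ independent of $\zeta$, and $\Omega=[0,\theta]\times\{0\}$. For $g=0$ we have $q^*=(\theta,0)$, and Algorithm 1 converges to this point by Corollary 12.

Now run Steps 1–4 with $\eta_n=0$. Take $g=0$, $\varphi_n=0$, $\psi_n=1/(n+1)$, $\beta_n=1-\psi_n$ and any $\delta_1=\delta\in(0,\min\{\varepsilon,\mu/L\}]$. The step remains equal to $\delta$. We show that the iterates diverge from a suitable interior starting point.

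Write $u_n=(\ell(v_n),\ell(y_n))$, $p_n=(s_n,\lambda_n)$ and $\tau_n=\delta\omega(s_n)\in[\zeta\delta,\delta]$. Since $\chi'=\ell^{-1}$,
$$\ell(v_n-\delta)\le s_n\le\ell(v_n),\qquad\ell(y_n-\delta)\le\lambda_n\le\ell(y_n+\delta),$$
and
$$(n+1)v_{n+1}=n(v_n-\tau_n\lambda_n),\qquad(n+1)y_{n+1}=n\big(y_n+\tau_n(s_n-\theta)\big).\tag{15}$$

Take $v_1=0$ and $y_1\le0$. Then $v_n\le0$, and $nv_n$ is nonincreasing. The iterates are interior and the step is constant, so (6) and (7) hold for every $n$. Since $-2\log2\le h\le0$ on $C$ and $D(q^*,u_1)\le2\log2$, they give $D(q^*,u_n)\le2\log2$. Hence there is an absolute integer $B\ge1$ such that
$$|v_n|\le B,\qquad y_n\le B.$$
Set $\zeta=\varepsilon d'/(72B^2)$. The next two claims hold for all $m\ge m_*$, where $m_*$ does not depend on $y_1$.

*Claim 1. If $v_m\ge-1$, then $v_k<-3-2\varepsilon$ for some $k>m$.*

While $v_k\ge-2$, we have $s_k-\theta\ge d$. By (15) and $y_k\le B$, this cannot continue forever. Let $n>m$ be the first index with $v_n<-2$. If $y_k\le-1$ for all $m\le k<n$, then $y_{k+1}\ge y_k+d\tau_k$ on this range, and
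$$v_k-v_{k+1}\le\tau_k\lambda_k\le2\tau_ke^{y_k}\le\frac2d\big(e^{y_{k+1}}-e^{y_k}\big).$$
Summation gives $e^{y_n}>d/2$. Thus, in either case, $y_j\ge y_*$ for some $j\ge m$.

Let $j'$ be the first index with $\sum_{j\le k<j'}\tau_k\ge1/\varepsilon$. Then $j'-j\le1+1/(\varepsilon\zeta\delta)$. Suppose that $v_k\ge-3-2\varepsilon$ for all $j\le k\le j'$. On this range $s_k-\theta\ge-\varepsilon$, so
$$\min\{y_{k+1},0\}\ge\min\{y_k,0\}-\varepsilon\tau_k.$$
For $j\le k<j'$ we therefore have $y_k\ge y_*-1$ and $\lambda_k\ge5\varepsilon$. Hence $v_{k+1}\le v_k-5\varepsilon\tau_k+4\psi_k$, and
$$v_{j'}\le-5+4(j'-j)/m<-4$$
for large $m$. This contradiction proves the claim.

*Claim 2. If $v_m<-3-2\varepsilon$, then $v_{3Bm}\ge-1$.*

Put $m'=\lfloor(1+\varepsilon/4)m\rfloor$. For $m\le k\le m'$, we have $v_k\le mv_m/k\le-3-\varepsilon$, and hence $\tau_k(s_k-\theta)\le-\delta d'$. For every $k$, we have $\tau_k(s_k-\theta)\le\zeta\delta$. Thus, for $m'\le k\le3Bm$,
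$$ky_k\le mB-\delta d'm(m'-m)+\zeta\delta(3Bm)^2=-\frac{\varepsilon\delta d'}8m^2+O(m).$$
It follows that $\lambda_k$ is exponentially small in $m$, uniformly on this range. For large $m$, (15) gives
$$3Bm\,v_{3Bm}\ge m'v_{m'}-1\ge-2Bm-1,$$
which proves the claim.

Finally, $v_{m_*}\to0$ as $y_1\to-\infty$. Choose $y_1$ so that $v_{m_*}\ge-1$. By the two claims, both $v_n\ge-1$ and $v_n<-3$ occur infinitely often. The sequence $u_n$ therefore diverges and has a cluster point outside $\Omega$.

**Example 16 (existence of a solution is not enough).** Let $C$ be the set of probability vectors in $\ell^1(\{0,1\}\cup\mathbb N^2)$. Up to an isometry, this is the set of densities in Corollary 13 for a countable probability space.

A deterministic method chooses queries $y^n\in C$, receives $F(y^n)$, and then produces an output $w^n$. All its choices may depend arbitrarily on the answers received so far. We show that every such method fails to converge to a solution for some monotone Lipschitz operator with $\Omega\ne\emptyset$.

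Call the coordinates $(k,i)$, $i\in\mathbb N$, *block $k$*. Let $m_k(x)=\sum_ix_{k,i}$, and let $\bar k\in\{0,1\}$ be the parity of $k$. For thresholds $\theta_{k,i}\in[0,\infty]$, put

$$f(x)=\frac12\Big(\frac12-x_0-x_1\Big)_+^2+\frac12\sum_k\big(2^{-k}x_{\bar k}-m_k(x)\big)_+^2+\frac12\sum_{k,i}(x_{k,i}-\theta_{k,i})_+^2.$$

This is half the squared distance to a closed convex subset of $\ell^2$, composed with a continuous affine map. Hence $F=f'$ is monotone and Lipschitz, and Conditions 2–4 hold.

Suppose that every block of one parity $j$ has an infinite threshold. Put $x_j=\frac12$, and distribute the remaining mass over such coordinates, giving at least $2^{-k-1}$ to each block $k$ of parity $j$. Then $f(x)=0$. In this situation, $\Omega$ is the nonempty set of zeros of $f$ in $C$.

We choose the thresholds while the method runs. Unassigned thresholds are treated as infinite. One block is called *current*; initially it is block 1. At query $n$, perform the following operations.

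1. Treat the current block and every block $k\ge n$. In each of them, select finitely many unassigned coordinates, including the first one, so that $y^n$ has mass at most $2^{-k-n-3}$ on the remaining unassigned coordinates of that block.
2. Give each selected coordinate the threshold $\theta_{k,i}=\sum_{l<n}y^l_{k,i}$, and return $F(y^n)$. These assignments change no earlier answer.
3. If the current block is $k$ and the output satisfies $w^n_{\bar k}\le\frac15$ and $w^n_{1-\bar k}\ge\frac3{10}$, make a block $k'>n$ of the opposite parity current.

The resulting thresholds define one operator that agrees with all the answers. Note that a current block has been treated at every query so far.

Suppose that some block $k$ remains current forever. All its thresholds are then assigned, and
$$\sum_i\theta_{k,i}\le\sum_{l\ge1}2^{-k-l-3}=2^{-k-3}.$$
Every other block is treated only finitely often, so $\Omega\neq\emptyset$. Every solution satisfies $x_{\bar k}\le\frac18$ and $x_{1-\bar k}\ge\frac38$. Convergence to a solution would therefore force another change of the current block, which is impossible.

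If the current block changes infinitely often, then every block is treated only finitely often, and again $\Omega\ne\emptyset$. In this case both $w^n_0\le\frac15$ and $w^n_0\ge\frac3{10}$ occur infinitely often, so the outputs diverge.

Thus, on this feasible set, some restriction beyond $\Omega\neq\emptyset$ is needed for any deterministic method. By Corollary 13, the existence of one solution of finite entropy is sufficient.

## 5. Conclusion

Under Conditions 1–5 and solvability of the subproblems, the strong convergence theorems of [1] extend, with the same step rule, to boundary-singular kernels and nonreflexive spaces. The extension includes $L^1$ convergence to the maximum-entropy solution. The examples show that the shrinking cannot simply be omitted and that Condition 1 cannot be replaced by solvability alone. We obtain no convergence rate, and we do not know whether the square in the requirement $\psi_n\Lambda(\eta_n)^2\to0$ can be removed.
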